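\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\fh}{\mathfrak h}
\newcommand{\B}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\CbE}{C$\beta$E}
\newcommand{\GbE}{G$\beta$E}
\begin{document}
\title{Onset of spectral self-similarity in Dyson's Brownian motion,\\ in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent scaling theory of quantum scrambling proposes that the spectrum of Dyson's Brownian motion is self-similar at all times, so that unfolding turns it into the spectrum of a circular ensemble. We decide this question for the joint law of all $N$ eigenphases, as $N\to\infty$ and for every Dyson index $\beta\ge1$. Take any deterministic initial spectra with a limiting distribution, and any fixed time. The unfolded spectrum is mutually contiguous with the circular ensemble if and only if the limiting density of states has no zero, and the likelihood ratio is then asymptotically that of two explicit Gaussian fields. For the process started at the identity, the unfolded spectra fall into exactly three contiguity classes: $0<t<4$, $t=4$ and $t>4$. The Poisson kernel of the scaling theory describes this process in total variation from time $\log N+\log\log N$ onwards, with an explicit crossover.
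\end{abstract}

\section{Introduction}
Random-matrix theory describes the ergodic endpoint of complex quantum dynamics. How much of this description applies while the system is still far from that endpoint? Dyson raised the question when he introduced his Brownian motion (DBM), and suggested that levels equilibrate locally long before their density does \cite{Dyson}.

Kalsi, Romito and Schomerus proposed a much stronger picture \cite{KRS}. In their theory of maximally efficient scrambling, the time-evolution operator follows a one-parameter Poisson kernel, whose spectrum becomes that of the circular unitary ensemble when it is unfolded to uniform density. They argued that DBM started at the identity has the same self-similarity throughout its evolution, and supported this by a numerical collapse of spectral form factors at $N=16$. The proposal concerns correlations on all scales together. Its natural mathematical form is a statement about the joint law of the whole spectrum.

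The rigorous theory of DBM mostly treats one scale at a time. Global linear statistics are Gaussian \cite{Spohn,Bender,LM}. Rigidity and mesoscopic fluctuations are accessible through characteristics \cite{HL,AL}. On the line, local correlations and extreme gaps are universal \cite{ESY,BEYY,LSY,Bourgade}. The full law is known to approach equilibrium in total variation at times of order $\log N$ \cite{Meliot,BCL}, and for unitary Brownian motion this happens at $t\sim2\log N$. For $\beta=2$ there are also exact determinantal formulas \cite{Forrester}. We are not aware of an asymptotic description of the full law at a fixed time that covers general initial data and general $\beta$.

In this work, we give such a description for circular DBM with $\beta\ge1$, whenever the limiting density of states is positive on the whole circle. The unfolded spectrum is then, up to $o(1)$ in total variation, the circular ensemble reweighted by a function of its macroscopic fluctuations. This function is the likelihood ratio of two Gaussian fields. If the limiting density has a zero, the unfolded spectrum is instead asymptotically singular to the circular ensemble. The initial spectra are deterministic and must have a limiting distribution, but need no regularity.

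We then apply this to the evolution from the identity. Self-similarity holds in the sense of contiguity within each of the ranges $0<t<4$ and $t>4$. It fails across the time $t=4$ at which the spectral gap closes \cite{DO,Biane}, and this time forms a class of its own. The collapse onto the circular ensemble is not exact at any fixed time. The Poisson kernel does become asymptotically exact, at $t=\log N+\log\log N$, which for unitary Brownian motion is half the mixing time to leading order.

The proof draws on several known ideas. We use random characteristics as in \cite{vSW}, couple two copies of DBM through common noise as in \cite{BEYY}, and complete the coupling by a change of measure as in \cite{ATW}. Unfolding a log-gas by a change of variables goes back to \cite{Shcherbina,BFG}, and comparing a dynamics with local Gibbs states goes back to \cite{Yau}. The two main new steps are a local Gibbs state that solves the Fokker--Planck equation up to $o(1)$ in $L^1$, and a Nash-type estimate showing that only the macroscopic fluctuations of the initial state are remembered.

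Section~\ref{sec:background} sets up the problem. Section~\ref{sec:theory} states the main theorem and derives it from three propositions. Section~\ref{sec:applications} treats the evolution from the identity, and Section~\ref{sec:conclusions} concludes. The Appendices prove the propositions.

\section{Background and objective}\label{sec:background}

\subsection{Characterizing self-similarity}
The circular ensemble \CbE{} is the law $\Pi$ of $N$ points on the unit circle with density proportional to $\prod_{i<j}|e^{i\psi_i}-e^{i\psi_j}|^\beta$. The \emph{Poisson kernel} with parameter $a\in[0,1)$ is its image under $\xi\mapsto(a+\xi)/(1+a\xi)$. For $\beta=2$ this is the scaling ensemble of \cite{KRS}.

We compare laws through $\dtv(P,Q)=\sup_A|P(A)-Q(A)|$, which tests all spectral statistics at once. Two sequences $P_N,Q_N$ are \emph{mutually contiguous} if $P_N(A_N)\to0$ is equivalent to $Q_N(A_N)\to0$ for all events $A_N$. They are \emph{asymptotically singular} if $\dtv(P_N,Q_N)\to1$. Our objective is to find which of these holds for the unfolded spectra of DBM.

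\subsection{Dyson's Brownian motion and unfolding}
Fix $\beta\ge1$. Circular DBM is the diffusion
\begin{equation}\label{eq:dbm}
d\theta_i=\sqrt{\frac{2}{\beta N}}\,dB_i+\frac1{2N}\sum_{j\ne i}\cot\frac{\theta_i-\theta_j}{2}\,dt
\end{equation}
on the set $\mathcal A=\{\theta_1\le\dots\le\theta_N\le\theta_1+2\pi\}$. It has a unique strong solution from every starting point, with no collisions at positive times \cite{CL}. For $\beta=2$ it describes the eigenphases of the process $U(t)$ of \cite{KRS}, with the same unit of time.

We extend the labels by $\theta_{i+N}=\theta_i+2\pi$. The spectrum is the configuration modulo the relabelling $i\mapsto i+1$. The generator $L$ of \eqref{eq:dbm} is reversible for the lift $\widehat\Pi$ of $\Pi$ to $\mathcal A$, which gives mass one to each fundamental domain of the relabelling.

We write $\ip{f,g}=\int_0^{2\pi}fg\,d\theta/2\pi$, identify measures with their densities relative to $d\theta/2\pi$, and denote by $\|\cdot\|_k$ the norm of the Sobolev space $H^k$ on the circle. The operator $|D|^{\pm1}$ multiplies $e^{in\theta}$ by $|n|^{\pm1}$ for $n\neq0$ and annihilates constants.

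The large-$N$ density of states is described by the following known facts \cite{Biane,BB,Zhong}. For a probability measure $\rho_0$ and $w$ in the unit disc, put
\begin{equation}\label{eq:char}
\mathcal K_w(\theta)=\frac{e^{i\theta}+w}{e^{i\theta}-w},\qquad
g_0(w)=\ip{\rho_0,\mathcal K_w},\qquad z_t(w)=we^{tg_0(w)/2}.
\end{equation}
For $t>0$, the map $z_t$ sends $\{w:|z_t(w)|<1\}$ conformally onto the disc. Its inverse $\omega_t$ extends to a continuous injection of the closed disc. We have $g_t(z):=g_0(\omega_t(z))=\ip{\rho_t,\mathcal K_z}$ with
\begin{equation}\label{eq:dos}
\rho_t(\theta)=-\frac2t\log|\omega_t(e^{i\theta})|.
\end{equation}
This density solves $\partial_t\rho+(\rho v)'=0$, where $v=\frac12\mathsf H\rho$ and $\mathsf H$ is the Hilbert transform with kernel $\cot\frac{\theta-\theta'}2$.

Two consequences will be used repeatedly. For $w=e^{i\varphi-y}$,
\[
\log|z_t(w)|=y\,(tI-1),\qquad
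I=\Big\langle\rho_0,\sum_{k\in\mathbb Z}\frac1{y^2+(\theta-\varphi+2\pi k)^2}\Big\rangle\ge\frac{\tanh(y/2)}{2y}.
\]
The lower bound shows that $\rho_t>0$ everywhere once $t>4$. Since $\partial_yI<0$, we also have $z_t'(w)\ne0$ wherever $|w|<1$ and $|z_t(w)|=1$. Hence $\omega_t$ and $\rho_t$ are analytic on $\{\rho_t>0\}$. On compact subsets of that set they depend continuously, with all derivatives, on $t$ and on $\rho_0$ in the weak topology.

Let $\mathcal N_t(\theta)=\max\{i:\theta_i(t)\le\theta\}$ count the levels. Unless stated otherwise, $\rho_0$ is the empirical measure of the initial spectrum and $\Psi_0=2\pi\mathcal N_0/N$. Let $\Psi_t$ be the primitive of $\rho_t$ with $\int_0^{2\pi}\Psi_t=\int_0^{2\pi}\Psi_0$, so that $\partial_t\Psi=-\rho v$. The \emph{unfolded spectrum} consists of the phases $\psi_i=\Psi_t(\theta_i(t))$. The \emph{height functions} before and after unfolding are
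\begin{equation}
h_t=2\pi\mathcal N_t-N\Psi_t,\qquad
\tilde h(\psi)=2\pi\max\{i:\psi_i\le\psi\}-N\psi .
\end{equation}
Both are periodic, and relabelling shifts them by multiples of $2\pi$. We have $h_t=\tilde h\circ\Psi_t$ where $\rho_t>0$. The empirical measure of the spectrum is $\rho_t+h_t'/N$.

\section{Scaling theory of the complete spectrum}\label{sec:theory}

\subsection{Criterion for self-similarity}
Two Gaussian fields enter the result. The first belongs to the \CbE. Under $\Pi$ the traces $p_n=\sum_je^{in\psi_j}$, $n\ge1$, converge to independent complex Gaussians of variance $2n/\beta$, and $\E|p_n|^2\le Cn$ for $n\le N/2$ \cite{J88,JM}. Since $|p_n|\le N$, it follows that $\E|p_n|^2\le Cn^2$ for all $n$. The nonconstant part of $\tilde h$ therefore converges in law in $H^{-1}$, with bounded second moment, to the centred Gaussian field with covariance
\begin{equation}\label{eq:covinf}
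-\frac4\beta\log|e^{i\psi}-e^{i\psi'}|,
\end{equation}
which is the kernel of $\frac2\beta|D|^{-1}$. Let $\Gamma_\infty$ be the product of its law with the measure $dc/2\pi$ on the constant part $c=\ip{\tilde h,1}$. Under $\widehat\Pi$, the variable $c$ is distributed as $dc/2\pi$, and changing it by $O(1)$ only rotates the spectrum by $O(1/N)$. Thus the distribution of $\tilde h$ under $\widehat\Pi$ converges to $\Gamma_\infty$ on every bounded range of $c$.

The second field belongs to the dynamics. Let $G(w,w')=\log\big|\frac{1-w\overline{w'}}{w-w'}\big|$ be the Green function of the disc. On $\{\rho_t>0\}$, consider the Gaussian field $\fh_t$ with
\begin{equation}\label{eq:field}
\E\,\fh_t(\theta)=\Big(\frac2\beta-1\Big)\arg\frac{z\,\omega_t'(z)}{\omega_t(z)},\qquad
\operatorname{Cov}\big(\fh_t(\theta),\fh_t(\theta')\big)=\frac4\beta\,G\big(\omega_t(z),\omega_t(z')\big).
\end{equation}
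Here $z=e^{i\theta}$, $z'=e^{i\theta'}$, and the argument is continued from the value $0$ at $z=0$. Let $\Gamma_t$ be the law of $\fh_t\circ\Psi_t^{-1}$. A superscript $\circ$ means that a field is taken modulo the constants $2\pi\mathbb Z$, which makes $\Gamma_\infty^\circ$ a probability measure.

Limiting fields are always built from the limiting initial measure, while the unfolding at finite $N$ uses the actual initial spectrum. We write $\rho_t^\infty$ for the limiting density where this distinction matters.

\begin{theorem}\label{thm:main}
Fix $\beta\ge1$ and $t>0$. Start \eqref{eq:dbm} from deterministic phases in $[-\pi,\pi]$ whose empirical measures converge weakly on that interval as $N\to\infty$.

\textup{(a)} Suppose $\min\rho_t^\infty>0$, which always holds for $t>4$. Then $\Gamma_t^\circ$ has a positive continuous density $F_t^\circ$ relative to $\Gamma_\infty^\circ$. The density of the unfolded spectrum relative to the \CbE{} equals
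\[
F_t^\circ(\tilde h)+o(1)\qquad\text{in $\Pi$-probability}.
\]
The two laws are mutually contiguous, and their total variation distance converges to $\dtv(\Gamma_t^\circ,\Gamma_\infty^\circ)\in(0,1)$.

\textup{(b)} Suppose $\min\rho_t^\infty=0$. Then the unfolded spectrum and the \CbE{} are asymptotically singular.
\end{theorem}

\subsection{Interpretation of the likelihood ratio}
In case (a), the map $\psi\mapsto\omega_t(e^{i\Psi_t^{-1}(\psi)})$ is an analytic embedding of the circle in the open disc. The covariance operator $\Sigma_t$ of $\Gamma_t$ therefore differs from \eqref{eq:covinf} by a smoothing operator, that is, one with a smooth kernel. It is injective because the Green energy is positive definite.

Let $\Sigma$ act as $\frac2\beta|D|^{-1}$ on nonconstant modes and as $1$ on constants. Then $\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}$ is the identity plus a smoothing operator. By the Fredholm alternative, so is its inverse. Hence $A_t=\Sigma_t^{-1}-\frac\beta2|D|$ is smoothing. With $b_t$ the smooth mean of $\Gamma_t$, the Feldman--H\'ajek and Cameron--Martin formulas \cite{Bogachev} give
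\begin{equation}\label{eq:F}
F_t(\tilde h):=\frac{d\Gamma_t}{d\Gamma_\infty}=\frac1{Z_t}\exp\Big[-\tfrac12\ip{\tilde h,A_t\tilde h}+\ip{\tilde h,\Sigma_t^{-1}b_t}\Big],
\qquad F_t^\circ(\tilde h)=\sum_{k\in\mathbb Z}F_t(\tilde h+2\pi k).
\end{equation}
These functions are continuous on every $H^{-m}$ and smooth in $t$. The sum converges uniformly on bounded sets, since $\ip{1,A_t1}=\ip{1,\Sigma_t^{-1}1}>0$.

Thus, to any prescribed accuracy, finitely many traces and the determinant carry all the information that distinguishes the unfolded spectrum from equilibrium. For example, let the initial spectra be equidistributed, however irregular they are on small scales. Then $\omega_t(z)=e^{-t/2}z$, and
\begin{equation}
F_t^\circ=\Big(\sum_{k\in\mathbb Z}e^{ikc-k^2t/\beta}\Big)\prod_{n\ge1}\frac1{1-e^{-nt}}\exp\Big[-\frac{\beta\,|p_n|^2}{2n\,(e^{nt}-1)}\Big].
\end{equation}
This has the theta-function form of the exact solution for $\beta=2$ with equally spaced initial levels \cite{Forrester}.

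Contiguity also transfers every tightness statement and every law of large numbers from the \CbE. For instance, by \cite{CMN} the maximum over the circle of $\sum_j\log|z-e^{i\psi_j}|$ equals $\sqrt{2/\beta}\,(\log N-\frac34\log\log N)$ up to a tight error in case (a).

\subsection{Derivation of the criterion}
The first ingredient controls the height function. It is of a familiar type \cite{Spohn,Bender,LM,HL}, and Appendix~\ref{app:a} proves the version that we need.

\begin{proposition}\label{prop:fluct}
\textup{(i)} Let $\rho_0$ be any probability measure, and let $\theta(0)$ satisfy $\|h_0'\|_{-2}\le M$. Then $x_n(t)=\ip{h_t',e^{in\theta}}$ obeys $\|x_n(t)\|_{L^p}\le C(\beta,M,p)\,n^5$ for all $N$, $t\geq0$, $n\ge1$ and $p<\infty$.

\textup{(ii)} In the setting of Theorem~\ref{thm:main}, $h_t$ converges in law in $H^{-6}$ to a Gaussian field $\fh_t$. This field satisfies \eqref{eq:field} on $\{\rho_t^\infty>0\}$, and $\fh_t'=0$ outside the support of $\rho_t^\infty$. For smooth $f$, the processes $\ip{h_r,f}$ converge in law in $C[0,t]$.
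\end{proposition}

Call $[s,t]$ a \emph{regular window} if its length is fixed and $\rho_{s+r}$ converges in $C^\infty$, uniformly for $0\le r\le t-s$, to a strictly positive limit. Its position may depend on $N$. The second ingredient, proved in Appendix~\ref{app:b}, upgrades weak convergence at the start of such a window to total variation at its end.

\begin{proposition}\label{prop:couple}
Let $[s,t]$ be a regular window. Take two solutions of \eqref{eq:dbm}, with heights defined by the same $\Psi_r$, each started at or before time $s$ with $\|h'\|_{-2}$ bounded in probability. If their height functions at time $s$ have the same limit law in $H^{-6}$, then the total variation distance between their laws at time $t$ tends to zero.
\end{proposition}

The third ingredient is one solution whose law we can follow explicitly. On a regular window, let $\Pi_r$ be the measure on $\mathcal A$ that $\Psi_r$ unfolds into $\widehat\Pi$. A change of variables gives
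\begin{equation}\label{eq:pull}
\frac{d\Pi_r}{d\widehat\Pi}=\exp\Big[\frac\beta2\sum_{i,j}W_r(\theta_i,\theta_j)+\Big(1-\frac\beta2\Big)\sum_i\log\rho_r(\theta_i)\Big],
\quad
W_r(\theta,\theta')=\log\bigg|\frac{e^{i\Psi_r(\theta)}-e^{i\Psi_r(\theta')}}{e^{i\theta}-e^{i\theta'}}\bigg|.
\end{equation}
The kernel $W_r$ is smooth. As the uniform measure has zero logarithmic potential,
\begin{equation}\label{eq:Wrho}
\ip{W_r(\theta,\cdot),\rho_r}=\tfrac12\,|D|^{-1}\rho_r(\theta).
\end{equation}
Appendix~\ref{app:c} proves the following.

\begin{proposition}\label{prop:solution}
Let $[s,t]$ be a regular window.

\textup{(i)} In the setting of Theorem~\ref{thm:main}\textup{(a)}, with $0<s<t$ fixed, there are cutoffs $0\le\chi_N(h)\le1$, equal to one on balls of $H^{-6}$ with radii tending to infinity, with the following properties. The measure $\chi_NF_s(\tilde h)\Pi_s$ has mass $1+o(1)$, and under it $h$ converges in law in $H^{-1}$ to $\fh_s$. The dynamics carries this measure to within $o(1)$ of $\chi_NF_t(\tilde h)\Pi_t$ in total variation.

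\textup{(ii)} If the limiting density on the window is identically one, the dynamics carries $\Pi_s$ to within $o(1)$ of $\Pi_t$, both regarded as laws of unlabelled spectra.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By continuity, $[s,t]$ is a regular window for some $0<s<t$. At time $s$, the actual process and the normalized state of Proposition~\ref{prop:solution}(i) have the same limiting height field. By Proposition~\ref{prop:couple}, the law of $\theta(t)$ is within $o(1)$ of $\chi_NF_t(\tilde h)\Pi_t$.

Now unfold and sum over relabellings. The density relative to $\Pi$ becomes $F_t^\circ(\tilde h)+o(1)$ in probability. It converges in law to a strictly positive variable of mean one. Le Cam's first lemma gives mutual contiguity, and the distance converges to $\int(1-F_t^\circ)_+\,d\Gamma_\infty^\circ<1$. This limit is nonzero because $c$ is a wrapped Gaussian under $\Gamma_t^\circ$ and uniform under $\Gamma_\infty^\circ$.

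(b) For $w=\omega_t(e^{i\theta})$ and $w'=\omega_t(e^{i\theta'})$, Eq.~\eqref{eq:dos} gives
\begin{equation}\label{eq:radial}
0\le G(w,w')\le G(|w|,|w'|)=\log\frac{\sinh\frac t4\big(\rho_t(\theta)+\rho_t(\theta')\big)}{\sinh\frac t4\big|\rho_t(\theta)-\rho_t(\theta')\big|}.
\end{equation}
Let $f$ be a probability density whose image under $\rho_t$ lies in $(0,\epsilon]$ and has density at most $C/\epsilon$. By \eqref{eq:radial}, the variance of $\ip{\fh_t,f}$ is bounded uniformly in $\epsilon\le1$.

To construct such an $f$, enter a component of $\{\rho^\infty_t>0\}$ from an endpoint $\theta_0$. Let $\theta(y)$ be the first point at which the density equals $y$. For $y\in[\epsilon/2,\epsilon]$ this map is analytic apart from finitely many critical values. Push forward a smooth probability density that is at most $4/\epsilon$ and vanishes near those values. The result is a smooth $f_\epsilon$ whose support shrinks to $\theta_0$.

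Let $\tilde f_\epsilon$ be the unfolded image of $f_\epsilon$, and fix a small $\epsilon_0$. The statistic $\ip{\tilde h,\tilde f_\epsilon-\tilde f_{\epsilon_0}}$ does not depend on the labels. It is asymptotically Gaussian under both laws. As $\epsilon\to0$, its limiting variance stays bounded for DBM, and diverges for the \CbE{} by \eqref{eq:covinf}. Hence the distance tends to one.
\end{proof}

\section{Applications}\label{sec:applications}
We now take $\theta_i(0)=0$ for all $i$, which corresponds to the initial condition $U(0)=1$ of \cite{KRS}. Writing $\omega_t=e^{i\zeta}$, Eqs.~\eqref{eq:char} and \eqref{eq:dos} become
\begin{equation}\label{eq:zeta}
\theta=\zeta+\frac t2\cot\frac\zeta2,\qquad \rho_t(\theta)=\frac2t\operatorname{Im}\zeta .
\end{equation}
For $t<4$ the density is positive exactly on an interval $(-\Theta_t,\Theta_t)$, where $\Theta_t<\pi$ increases with $t$. For $t=4$ it vanishes only at $\pm\pi$ \cite{Biane,AL}. In both cases the zeros of the density are unfolded to $\psi=0$ modulo $2\pi$.

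\subsection{Three classes along the scrambling dynamics}
The Gaussian ensemble \GbE{} has density proportional to $\prod_{i<j}|y_i-y_j|^\beta e^{-\beta N\sum_iy_i^2/4}$. We unfold it by $\Psi_{\rm sc}$, which is $2\pi$ times the distribution function of the semicircle law on $[-2,2]$.

\begin{theorem}\label{thm:classes}
Let $\beta\ge1$ and start from the identity. For fixed $0<t<4$, the unfolded spectrum is mutually contiguous with the unfolded \GbE. The unfolded spectra at two fixed positive times are mutually contiguous if both times lie in the same one of the sets
\[
(0,4),\qquad\{4\},\qquad(4,\infty),
\]
and are asymptotically singular otherwise.
\end{theorem}

\begin{proof}
The first statement is proved in Appendix~\ref{app:d}. Together with Theorem~\ref{thm:main}, it leaves only the comparison of a time $t<4$ with the time $4$.

Take a smooth probability density $f$ supported in $[1,2]$. Put $f_\epsilon^\pm(\psi)=\epsilon^{-1}f(\pm\psi/\epsilon)$, and let $X_\epsilon^\pm$ be the limiting unfolded field tested against $f_\epsilon^\pm-f_{\epsilon^2}^\pm$.

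For $t<4$, the edges come from the two distinct nondegenerate critical points $\zeta=\pm2\arcsin(\sqrt t/2)$ of \eqref{eq:zeta}. Near each edge, the density is an analytic function of $|\psi|^{1/3}$ with a simple zero. By \eqref{eq:radial}, the variances of $X_\epsilon^\pm$ are bounded. Since $G$ vanishes on the boundary of the disc, their covariances with each other and with any fixed test function supported away from $\psi=0$ tend to zero as $\epsilon\to0$.

For $t=4$ and $\zeta=\pi+\delta$, we have $\theta-\pi=-\delta^3/12+O(\delta^5)$. The two sides of $\psi=0$ thus approach along the rays $\arg\delta=\pi/3$ and $\arg\delta=2\pi/3$, with $|\psi|\asymp|\delta|^4$. The supports of $f_\epsilon^+$ and $f_\epsilon^-$ stay within bounded hyperbolic distance of each other, while the distance between the scales $\epsilon$ and $\epsilon^2$ diverges. Hence $\liminf_{\epsilon\to0}\operatorname{Cov}(X_\epsilon^+,X_\epsilon^-)>0$.

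Consider both fields on test functions of mean zero supported away from $\psi=0$. If their laws were equivalent, the Feldman--H\'ajek theorem \cite{Bogachev} would make the difference of their covariances a compact form on the Hilbert space defined by the first covariance. Our test functions tend weakly to zero in that space, so this is impossible. By the same theorem, the laws are then singular. Their finite-dimensional marginals are limits of label-independent statistics of the unfolded spectra, so these spectra are asymptotically singular.
\end{proof}

\subsection{Emergence of the Poisson kernel}
We next ask when the single parameter $a=e^{-t/2}$ describes the spectrum with no unfolding at all.

\begin{theorem}\label{thm:poisson}
Let $\beta\ge1$ and start from the identity. Uniformly in $t\ge1$, the total variation distance between the spectrum at time $t$ and the Poisson kernel with $a=e^{-t/2}$ equals
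\[
\operatorname{erf}\Big(\frac{\sqrt\beta}{4}\,Nte^{-t}\Big)+o(1),\qquad N\to\infty .
\]
\end{theorem}

At $t=\log N+\log\log N+s$ the distance thus tends to $\operatorname{erf}(\sqrt\beta\,e^{-s}/4)$. For $\beta=2$ both matrix ensembles are invariant under conjugation, so the formula holds for $U(t)$ itself.

\begin{proof}
For $t\ge1$, the equation $we^{tw/(1-w)}=az$ has an analytic solution $w=\omega_t(z)$ on a disc $|az|\le1/(Ct)$. The moments $m_n=\ip{\rho_t,e^{in\theta}}$ therefore satisfy
\begin{equation}\label{eq:moments}
m_1=a,\qquad m_2=(1-t)a^2,\qquad|m_n|\le(Cta)^n .
\end{equation}
The Poisson kernel is the measure \eqref{eq:pull} for the density $\rho^P$ with moments $a^n$.

It suffices to treat sequences $t=t_N$ with $Nte^{-t}\to\lambda\in[0,\infty]$. Suppose $\lambda=\infty$. Then $\sum_je^{2i\theta_j}$ has tight fluctuations under both laws, by Proposition~\ref{prop:fluct}(i) and the \CbE{} bound. Its two centres are $Nte^{-t}$ apart, so the distance tends to one.

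Suppose $\lambda<\infty$. Then $t\to\infty$, and for each fixed $T$ the window $[t-T,t]$ is regular with limiting density one. Modulo $2\pi$, the field $h_{t-T}$ is tight in $H^{-6}$. In the limiting equation \eqref{eq:OU} with $\rho=1$, the Fourier modes are independently driven Ornstein--Uhlenbeck processes with equilibrium \eqref{eq:covinf}, and the constant mode is a Brownian motion. Letting $T\to\infty$ shows that $h_{t-1}$ modulo $2\pi$ has the limit law $\Gamma_\infty^\circ$. The same holds under $\Pi_{t-1}$. Label both spectra so that the constant mode lies in $[0,2\pi)$. Propositions~\ref{prop:couple} and \ref{prop:solution}(ii) then place the spectrum at time $t$ within $o(1)$ of $\Pi_t$.

By \eqref{eq:moments}, $N(\rho_t-\rho^P)\to\sigma:=-2\lambda\cos2\theta$ in $C^\infty$. Also $W_t\to0$ and $W_t-W^P=O(1/N)$ in $C^\infty$. Expand both densities \eqref{eq:pull} around $\rho^P$, and use \eqref{eq:Wrho} for each kernel. Under the Poisson kernel, with $h$ its own height function, the log-likelihood ratio of $\Pi_t$ is
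\[
\frac\beta2\ip{h',|D|^{-1}\sigma}-\frac\beta4\ip{\sigma,|D|^{-1}\sigma}+o(1)
=-\frac{\beta\lambda}2\operatorname{Re}x_2-\frac{\beta\lambda^2}4+o(1).
\]
Here $\operatorname{Re}x_2$ tends to a centred Gaussian of variance $2/\beta$. The limiting distance is therefore that between two unit Gaussians whose means differ by $\lambda\sqrt{\beta/2}$, which is $\operatorname{erf}(\sqrt\beta\lambda/4)$.
\end{proof}

\subsection{Deviations in the spectral form factor}
Finally, we return to the observable studied in \cite{KRS}, the form factor $K_n=\E|\sum_je^{in\psi_j}|^2$ of the unfolded spectrum. An exact collapse would give $K_n=n$ for $\beta=2$ and $n\le N$.

\begin{corollary}
Let $\beta=2$, start from the identity, and fix $t>4$. Each $K_n$ has a limit $K_n^\infty(t)$ as $N\to\infty$, and $K_n^\infty(t)-n$ decays exponentially in $n$. As $t\to\infty$,
\[
K_1^\infty(t)=1-e^{-t}+O(t^3e^{-3t/2}).
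\]
\end{corollary}

The ramp is thus accurate beyond its first few orders. At large fixed times, however, its first order lies strictly below the scaling value, which is therefore not an exact lower bound.

\begin{proof}
Write $w=\omega_t(e^{i\Psi_t^{-1}(\psi)})$ and $\xi=e^{i\psi}$, with primes for a second point. The mean in \eqref{eq:field} vanishes, and Proposition~\ref{prop:fluct}(i) gives uniform integrability. Hence
\[
K_n^\infty=2n^2\iint G(w,w')\,e^{in(\psi-\psi')}\,\frac{d\psi\,d\psi'}{(2\pi)^2}.
\]
The term $-\log|\xi-\xi'|$ contributes $n$. The remainder of $G$ is analytic, which gives the exponential decay.

Put $\epsilon=ta$. Expanding $\omega_t$ and $\Psi_t$ gives $w/a=\sum_{k=-1}^3b_k\xi^k+O(\epsilon^3)$ in $C^1$, where $b_1=1+O(\epsilon^2)$ and $b_k=O(\epsilon^{|k-1|})$. Up to $O(\epsilon^3)$, the function $\log|(w-w')/(\xi-\xi')|$ then contains only monomials $\xi^j\xi'^k$ with $jk\ge0$. These do not contribute to $K_1^\infty$. The last term of $G$ is $\log|1-w\overline{w'}|=-a^2\cos(\psi-\psi')+O(\epsilon^3)$, which contributes $-a^2+O(\epsilon^3)$.
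\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusions}
For circular DBM with $\beta\ge1$, positivity of the limiting density of states decides whether the entire unfolded spectrum is contiguous to equilibrium at a fixed time. When it is, the remaining difference is carried by a macroscopic Gaussian field. From the identity, self-similarity in this sense holds on each side of $t=4$ and fails across it. The single-parameter ensemble of \cite{KRS} becomes asymptotically exact after time $\log N+\log\log N$.

We have not obtained rates of convergence, and we have identified the contiguity class in the presence of spectral edges only for the identity initial condition. Natural next cases are spectra supported on several arcs, the critical window around $t=4$, and $\beta<1$, where levels collide.

\appendix

\section{Fluctuations of the height function}\label{app:a}
Put $\alpha=\frac12-\frac1\beta$ and
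\[
\B(f;\mu,\nu)=\frac14\iint\big(f(\theta)-f(\theta')\big)\cot\frac{\theta-\theta'}2\,\mu(\theta)\nu(\theta')\,\frac{d\theta\,d\theta'}{(2\pi)^2}.
\]
Then $\B(f;\rho,\rho)=\ip{\rho v,f}$ and $2\B(f;\rho,\nu)=\ip{\nu,fv-\frac12\mathsf H(f\rho)}$. Since $\partial_{\theta_i}\ip{h,f}=-f(\theta_i)$, It\^o's formula gives
\begin{equation}\label{eq:ito}
d\ip{h,f}=\Big[-2\B(f;\rho,h')-\frac{\B(f;h',h')}N+\alpha\Big\langle\rho+\frac{h'}N,f'\Big\rangle\Big]dt-\sqrt{\frac2{\beta N}}\sum_if(\theta_i)\,dB_i .
\end{equation}
Similarly, $\hat g(z)=N^{-1}\sum_i\mathcal K_z(\theta_i)$ has drift $-\frac12z\hat g\,\partial_z\hat g+\frac\alpha N(z\partial_z)^2\hat g$.

\subsection{Moment bound}
Fix $|z|=1-\eta$, and let $w=\omega_t(z)$ and $z_r=z_r(w)$. The function $\log|z_r|$ is affine in $r$, with slope at least $\frac{1-|w|}{2(1+|w|)}$. If $|w|\le\frac12$ this slope is at least $\frac16$, and otherwise $t<5$. In both cases $|z_r|\le Ce^{-(t-r)/6}$.

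Define the random characteristic by $\dot\zeta_r=\frac12\zeta_r\hat g_r(\zeta_r)$ and $\zeta_0=w$. Stop it at the first time $\tau$ at which $|\log(\zeta_r/z_r)|=\eta/2$. Until then $|\zeta_r|\le1-\eta/2$.

The process $Y_r=N(\hat g_r(\zeta_r)-g_0(w))$ starts at $O(|w|\eta^{-3})$. Its drift is $O(|z_r|\eta^{-3})$, and its quadratic variation grows at rate $O(|z_r|^2\eta^{-4})$. By the Burkholder--Davis--Gundy inequality,
\[
\|Y_{r\wedge\tau}\|_{L^p}\le Ce^{-(t-r)/6}\eta^{-3}.
\]
Now $N\log(\zeta_r/z_r)=\frac12\int_0^rY$, so the supremum of this quantity up to $t\wedge\tau$ has $L^p$ norm at most $C\eta^{-3}$. In particular $\Prob(\tau\le t)\le(C/N\eta^4)^p$.

On $\{\tau\le t\}$ we use $|\hat g_t(z)-g_t(z)|\le4/\eta$. On the complement we move from $\zeta_t$ to $z$, using $|\partial_z\hat g|\le C\eta^{-2}$. Both contributions give $\|N(\hat g_t-g_t)(z)\|_{L^p}\le C\eta^{-5}$. Cauchy's formula with $\eta=1/(n+1)$ proves Proposition~\ref{prop:fluct}(i).

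The nonconstant part of $h_t$ is thus bounded in probability in $H^{-5}$, and tight in $H^{-6}$. By \eqref{eq:ito}, the constant part is a Brownian motion with variance $2t/\beta$.

We also record a weak form of rigidity. Let $\rho_t$ be bounded. Since $h+N\Psi_t$ is nondecreasing, comparison with smooth one-sided averages over a length $1/K$ gives $\sup|h|\le C(K^7\|h\|_{-6}+N/K)$. Taking $K=N^{1/8}$ yields
\begin{equation}\label{eq:rigid}
\max_i|\Psi_t(\theta_i)-2\pi i/N|\le C(1+\|h\|_{-6})N^{-1/8}.
\end{equation}

\subsection{Gaussian limit}
For $f=e^{in\theta}$, the drift in \eqref{eq:ito} involves only $x_1,\dots,x_n$. The terms with $1/N$ tend to zero by the moment bound. By the martingale central limit theorem, the Fourier modes converge jointly, as processes, to the solution of the triangular linear system
\begin{equation}\label{eq:OU}
d\ip{\fh,f}=\big[-2\B(f;\rho,\fh')+\alpha\ip{\rho,f'}\big]dt+dM(f).
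\end{equation}
Here $M(f)$ is a Gaussian martingale whose variance grows at rate $\frac2\beta\ip{\rho,f^2}$ for real $f$. The same argument applies from any starting time at which $h$ converges in law. Equation~\eqref{eq:ito} and Doob's inequality give $\E\sup_{r\le t}|x_n(r)|\le C_tn^{12}$, which extends the convergence to all smooth $f$.

To solve \eqref{eq:OU} with $\fh_0=0$, put $k_r(z)=\ip{\fh_r,\mathcal K_z}$. Its real part is the harmonic extension of $\fh_r$, and
\[
dk=\big[-\tfrac12zg\,\partial_zk-i\alpha z\,\partial_zg\big]dr+dM(\mathcal K_z).
\]
The first term drops out along $z_r(w)$. There $z\partial_zg_r=wg_0'(w)/(1+\frac r2wg_0'(w))$, and integration gives
\[
\E\,k_t(z)=2i\alpha\log\frac{z\,\omega_t'(z)}{\omega_t(z)} .
\]
Differentiating along two characteristics gives Hadamard's variational formula (compare \cite{HN}),
\[
\frac d{dr}G(z_r,z_r')=-\tfrac12\ip{\rho_r,\operatorname{Re}\mathcal K_{z_r}\operatorname{Re}\mathcal K_{z_r'}} .
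\]
The covariance of $\operatorname{Re}k_t$ is therefore $\frac4\beta[G(\omega_t(z),\omega_t(z'))-G(z,z')]$.

Letting $|z|,|z'|\to1$ gives \eqref{eq:field} on $\{\rho_t>0\}$. Outside the support of $\rho_t$, the map $\omega_t$ extends conformally by reflection and sends the circle to itself. There the covariance vanishes and $z\omega_t'/\omega_t$ is positive, so $\fh_t'=0$. This proves Proposition~\ref{prop:fluct}(ii).

\section{Loss of microscopic memory}\label{app:b}
We prove Proposition~\ref{prop:couple}. Call the two solutions $\theta$ and $\theta^*$, and let $t'=(s+t)/2$.

\subsection{Common noise}
Couple the states at time $s$ so that $\|h_s-h_s^*\|_{-6}\to0$ in probability. Use the same Brownian motions on $[s,t']$.

At each time $r$, both heights are tight in $H^{-6}$, so \eqref{eq:rigid} gives $\max_i|\theta_i-\theta_i^*|\to0$ in probability. The martingales in the two copies of \eqref{eq:ito} therefore differ by $o(1)$. By triangularity, every Fourier mode of $h_r-h_r^*$ tends to zero. By tightness, so does $\|h_r-h_r^*\|_{-6}$.

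Let $\gamma_i=\Psi_r^{-1}(2\pi i/N)$. Call a time $r$ \emph{good} if
\[
\|h_r-h_r^*\|_{-6}\le\ell,\qquad|\theta_i-\gamma_i|,\ |\theta_i^*-\gamma_i|\le N^{-1/9}\quad\text{for all }i .
\]
Let $\ell=\ell_N\ge1/N$ tend to zero slowly enough. By Fubini's theorem, with probability $1-o(1)$ the time $s$ and at least half of $[s,t']$ are good.

\subsection{A Nash inequality}
Put $u_i=N(\theta_i-\theta_i^*)$ and $E=N^{-1}\sum_iu_i^2$. The noise cancels, and the mean value theorem gives
\begin{equation}\label{eq:energy}
-\dot E=\frac1{4N^2}\sum_{i\ne j}\frac{(u_i-u_j)^2}{\sin^2(\xi_{ij}/2)}\ge0,
\end{equation}
with $\xi_{ij}$ between $\theta_i-\theta_j$ and $\theta_i^*-\theta_j^*$.

Fix a good time and $1\le K\le N^{1/20}$. Let $\varphi\ge0$ be smooth and supported in $[-1,1]$, with $\varphi(0)>0$. Let $f_i$ be the periodic extension of $K\varphi(K(\theta-\gamma_i))$. Define the local averages
\[
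\bar u_i=\sum_jf_i(\gamma_j)u_j\Big/\sum_jf_i(\gamma_j).
\]
The denominators are at least $N/C$. Whenever $f_i(\gamma_j)\ne0$ we have $|\sin(\xi_{ij}/2)|\le C/K$. Jensen's inequality and \eqref{eq:energy} give
\[
\frac1N\sum_i(u_i-\bar u_i)^2\le\frac{CK}{N^2}\sum_{f_i(\gamma_j)\ne0}(u_i-u_j)^2\le-\frac CK\dot E .
\]
The averages are controlled by the heights, because
\[
\ip{h^*-h,f_i}=\sum_j\int_{\theta_j^*}^{\theta_j}f_i=\frac1N\sum_ju_j\big[f_i(\gamma_j)+O(K^2N^{-1/9})\big].
\]
Since $\|f_i\|_6\le CK^7$ and $K^2N^{-1/9}\to0$, we obtain $|\bar u_i|\le CK^7\ell+o(1)\sqrt E$. Combining the two bounds, at every good time
\begin{equation}\label{eq:nash}
E\le C_1K^{14}\ell^2-\frac{C_1}K\dot E,\qquad1\le K\le N^{1/20}.
\end{equation}

Thus $E$ never increases, and at good times it decays at rate at least $K/2C_1$ as long as $E\ge2C_1K^{14}\ell^2$. Initially $E\le N^2$. It reaches the level for $K=N^{1/20}$ after an amount $O(N^{-1/20}\log N)$ of good time. Passing from the level for $K$ to the level for $K/2$ takes an amount $O(1/K)$. Summing this geometric series down to a large constant $K_0$ gives
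\[
E(t')\le2C_1K_0^{14}\ell^2\to0
\]
with probability $1-o(1)$.

\subsection{Coalescence}
On $[t',t)$, add the drift $(\theta-\theta^*)/(t-r)$ to the equation for $\theta^*$. The original drift is contracting by \eqref{eq:energy}, so $|\theta-\theta^*|/(t-r)$ is nonincreasing in the Euclidean norm. The two processes therefore meet at time $t$.

By Girsanov's theorem, given the states at $t'$, the relative entropy of the modified process with respect to the original one is at most
\[
\frac{\beta N}4\,\frac{|\theta(t')-\theta^*(t')|^2}{t-t'}=\frac{\beta E(t')}{4(t-t')}.
\]
Pinsker's inequality completes the proof.

\section{An asymptotic solution of the Fokker--Planck equation}\label{app:c}
We prove Proposition~\ref{prop:solution}. The semigroup $P_r$ is symmetric for $\widehat\Pi$ and contracts $L^1(\widehat\Pi)$. For a family of densities $q_r$, Duhamel's formula therefore gives
\begin{equation}\label{eq:duhamel}
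\|P_{t-s}q_s-q_t\|_{L^1(\widehat\Pi)}\le\int_s^t\|(\partial_r-L)q_r\|_{L^1(\widehat\Pi)}\,dr .
\end{equation}
The same holds with $\Pi$ for unlabelled spectra.

\subsection{Cancellation of the large terms}
Let $\phi=\frac\beta2|D|^{-1}\rho$, so that $\phi'=-\beta v$. By \eqref{eq:Wrho}, the density \eqref{eq:pull} equals $e^{S+\Phi}$, where
\begin{align*}
S&=N\sum_i\phi(\theta_i)-\frac{N^2}2\ip{\rho,\phi}-\alpha\beta N\ip{\rho,\log\rho},\\
\Phi&=\frac\beta2\ip{h'\otimes h',W}-\alpha\beta\ip{h',\log\rho}.
\end{align*}
Write $\mu=\rho+h'/N$, and denote time derivatives by dots. Using $\partial_r\ip{\rho,\phi}=2\ip{\rho,\dot\phi}$ and $\partial_r\ip{\rho,\log\rho}=-\ip{\rho,v'}$, we find
\[
e^{-S}(\partial_r-L)e^S=N^2\big[\ip{\mu-\rho,\dot\phi}+\beta\B(v;\mu,\mu)-\beta\ip{\mu,v^2}\big]-\alpha\beta\ip{h',v'}.
\]
The bracket vanishes at $\mu=\rho$. Its first variation there is $\dot\phi-\frac\beta2\mathsf H(\rho v)$, which is constant by the continuity equation. Only the quadratic part survives, so the right-hand side equals $\beta\B(v;h',h')-\alpha\beta\ip{h',v'}$.

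Now let $T$ be a $C^2$ function on $H^{-6}$. Denote its gradient by $DT\in H^6$, and the diagonal of the kernel of its Hessian by $D^2T$. By \eqref{eq:ito}, $(\partial_r+L)T(h)=\cL T+N^{-1}\cL'T$, where
\begin{align*}
\cL T&=-2\B(DT;\rho,h')+\ip{\rho,\ \alpha(DT)'+\beta^{-1}D^2T},\\
\cL'T&=-\B(DT;h',h')+\ip{h',\ \alpha(DT)'+\beta^{-1}D^2T}.
\end{align*}
The operator $\cL$ is the generator of \eqref{eq:OU}.

At fixed $\theta$ we have $\partial_rh=N\rho v$. The cross term from $-L(e^ST)$ is $-\frac2{\beta N}\nabla S\cdot\nabla T=-2N\ip{\mu,vDT}$. The terms of order $N$ again cancel. Allowing $T$ to depend explicitly on $r$, we obtain the exact identity
\begin{equation}\label{eq:residual}
e^{-S}(\partial_r-L)(e^ST)=\dot T-\cL T-\frac{\cL'T}N-2\ip{h',vDT}+\beta\big[\B(v;h',h')-\alpha\ip{h',v'}\big]T .
\end{equation}

For part (ii), take $T=e^\Phi$. The functions $v$, $W$, $\log\rho$ and their time derivatives tend to zero in $C^\infty$, and $h'/N$ is a bounded measure. Hence \eqref{eq:residual} is $o(1)(1+\|h'\|_{-2}^2)e^\Phi$. The second moment bound for the \CbE{} and \eqref{eq:duhamel} prove the claim.

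\subsection{Cancellation of the terms of order one}
For part (i), take $J_r=e^{\Phi}F_r(h\circ\Psi_r^{-1})$, and let $Q_r=e^SJ_r\widehat\Pi=F_r(\tilde h)\Pi_r$. By \eqref{eq:F}, $\log J_r$ is a quadratic polynomial in $h$ with smooth kernels. These kernels converge as $N\to\infty$, together with their time derivatives.

For $T=J_r$, the right-hand side of \eqref{eq:residual} thus has the form $(R_r(h)+o(1))J_r$. Here $R_r$ is a polynomial that does not depend on $N$ and is continuous in $(r,h)\in[s,t]\times H^{-6}$. The error is uniform on bounded sets.

On bounded sets of $H^{-6}$, the distribution of $h$ under $Q_r$ converges in $H^{-1}$ to the law of $\fh_r$, and $\|h\|_{-1}^2$ has a bounded integral. This follows from the convergence under $\widehat\Pi$ and the definition of $F_r$.

Let $T$ be a smooth function on $H^{-6}$ with bounded support and bounded derivatives. Since $H^6\subset C^5$,
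\begin{equation}\label{eq:growth}
|\cL T|\le C(1+\|h\|_{-1}),\qquad|\cL'T|\le C(1+\|h\|_{-1}^2).
\end{equation}
The symmetry of $L$ gives
\[
\frac d{dr}\int T\,dQ_r=\int\big[\cL T+N^{-1}\cL'T+(R_r+o(1))T\big]\,dQ_r .
\]
Integrate over a subinterval of $[s,t]$ and let $N\to\infty$. It\^o's formula for \eqref{eq:OU} gives $\frac d{dr}\E T(\fh_r)=\E\cL T(\fh_r)$, so comparison yields $\E[R_r(\fh_r)T(\fh_r)]=0$. As $T$ is arbitrary, $R_r(\fh_r)=0$ almost surely.

\subsection{Cutoff}
Let $\chi^M$ be a fixed smooth function of $\|h\|_{-6}^2/M^2$ with values in $[0,1]$. Choose it equal to one for $\|h\|_{-6}\le M$ and to zero for $\|h\|_{-6}\ge2M$. Apply \eqref{eq:residual} to $T=\chi^MJ_r$. By \eqref{eq:growth}, the terms that contain derivatives of $\chi^M$ are bounded by
\[
CJ_r\,\big(1+\|h\|_{-1}+N^{-1}\|h\|_{-1}^2\big)\,\mathbf 1\{M\le\|h\|_{-6}\le2M\},
\]
with $C$ independent of $M\ge1$. The remaining term is $\chi^M(R_r+o(1))J_r$, whose $L^1(e^S\widehat\Pi)$ norm tends to zero.

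For $q_r=\chi^Me^SJ_r$, the upper limit of \eqref{eq:duhamel} as $N\to\infty$ is therefore at most
\[
C\int_s^t\E\big[(1+\|\fh_r\|_{-1})\,\mathbf 1\{\|\fh_r\|_{-6}\ge M\}\big]\,dr .
\]
This tends to zero as $M\to\infty$. Taking $\chi_N=\chi^{M_N}$, with $M_N\to\infty$ slowly enough, proves part (i).

\section{Spectra with edges}\label{app:d}
We prove the first statement of Theorem~\ref{thm:classes}. Fix $0<t<4$ and $\Theta_t<b_1<b_2<b_3<\pi$.

The critical points of \eqref{eq:zeta} at the edges are nondegenerate. Hence $\rho_t$ equals $\sqrt{\Theta_t^2-\theta^2}$ times a function that is positive and analytic on the closed support. The increasing map $\mathcal T$ with $\Psi_t\circ\mathcal T=\Psi_{\rm sc}$ then extends analytically, with positive derivative, to a neighbourhood of $[-2,2]$; compare \cite{Shcherbina}. Extend it further to a diffeomorphism of $\mathbb R$, and let $q$ be the density of the image of the \GbE{} under $\mathcal T$. It suffices to prove that the law of $\theta(t)$ and $q$ are mutually contiguous.

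\subsection{Comparison with the motion on the line}
Let $y(r)$ solve \eqref{eq:dbm} with the drift replaced by $N^{-1}\sum_{j\ne i}(y_i-y_j)^{-1}$. If $y(0)=0$, then $y(t)/\sqrt t$ is the \GbE.

The moment bound of Appendix~\ref{app:a} has the following counterpart for $r\le1$. Let $\mu_r$ be the free convolution of a measure $\mu_0$ with the semicircle law of variance $r$. Suppose that $\sum_i\delta_{y_i(0)}-N\mu_0$ is bounded in the dual of some $C^k$. Then on compact intervals, $\sum_i\delta_{y_i(r)}-N\mu_r$ is bounded in mean in the dual of some $C^{k'}$, uniformly in $r$.

To see this, replace $\hat g$ by $\hat m(z)=N^{-1}\sum_i(z-y_i)^{-1}$, the random characteristic by $\dot\zeta=\hat m(\zeta)$, and $\eta$ by $\operatorname{Im}z$. Along the characteristic, $N\hat m$ again has drift $O(\eta^{-3})$ and quadratic variation $O(\eta^{-4})$. The same stopping argument bounds $N$ times the error in the Stieltjes transform by a power of $1/\eta$. The Helffer--Sj\"ostrand formula converts this to smooth test functions.

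For a path, let $R$ be the largest modulus of any coordinate up to time $t$. Apply Proposition~\ref{prop:fluct}(ii) to nonnegative test functions supported outside $[-\Theta_t,\Theta_t]$. It shows that the circular process has $R\le\Theta_t+o(1)$ in probability. The \GbE{} likewise has no outliers, and its nonconstant analytic linear statistics have nondegenerate Gaussian limits \cite{J98}.

Fix a large $k$, let $\epsilon_N\to0$ slowly, and put
\[
\mathcal E_M=\{x:\ \max_i|x_i|\le\Theta_t+\epsilon_N,\ \|h\|_{-k}\le M\}.
\]
Under both laws, the probability of $\mathcal E_M$ tends to one as $N\to\infty$ and then $M\to\infty$. As in \eqref{eq:rigid}, any two points of $\mathcal E_M$ are within $o(1)$ of each other in the maximum norm.

On $\{R\le b_3\}$, the two drifts differ by the smooth gradient
\[
\frac2{\beta N}\nabla\log\prod_{i<j}\Big(\frac{\sin(x_{ij}/2)}{x_{ij}/2}\Big)^{\beta/2},\qquad x_{ij}=x_i-x_j .
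\]
Girsanov's theorem and the Calogero--Sutherland ground state identities \cite{Sutherland} give the density of $\theta(t)$ on the event $\{R\le b\}$, for $b\le b_3$:
\begin{equation}\label{eq:girsanov}
p_b(x)=C_N\prod_{i<j}\Big(x_{ij}\sin\frac{x_{ij}}2\Big)^{\beta/2}e^{-\beta N|x|^2/4t}\ \E_x[e^{-Y};R\le b].
\end{equation}
Here $\E_x$ refers to the motion on the line from $0$, conditioned on $y(t)=x$, and
\[
Y=\frac{\beta-2}{4N}\int_0^t\sum_{i,j}V\big(y_i(r),y_j(r)\big)\,dr .
\]
The function $V$ is smooth and compactly supported, and it equals $\frac1{4\sin^2((y-y')/2)}-\frac1{(y-y')^2}$ on $[-b_3,b_3]^2$.

\subsection{The bridge factor}
We claim that there are numbers $Y_N$, independent of $x$ and $M$, such that
\begin{equation}\label{eq:bridge}
\E_x[e^{-Y};R\le b_3]=e^{-Y_N+O_M(1)},\qquad x\in\mathcal E_M .
\end{equation}

The process $e^{-u/2}y(e^u)$ is stationary and reversible. It follows that the bridge, run backwards from $x$, solves the equation on the line with the additional drift $-y/r$. At time $r$ it has the law of the unconditioned motion started at $rx/t$ and run for the time $r(t-r)/t<1$. The moment bound above then gives $\E_xY=Y_N+O_M(1)$.

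The backward drift is contracting in the Euclidean norm. By the maximum principle it is also contracting in the maximum norm. A Cameron--Martin shift of unit length in the driving noise therefore moves the path by $O(N^{-1/2})$ in the Euclidean norm. It changes $R$ by $O(N^{-1/2})$ and $Y$ by $O(1)$. Gaussian concentration gives the upper bound in \eqref{eq:bridge}. It gives the lower bound as well, once we know that $\Prob_x(R\le b_3)\ge\frac12$.

Suppose that $\Prob_x(R\le b_2)\le\frac12$. Enlarge the event $A_j=\{R\le b_1,\ j\le Y<j+1\}$ by a Cameron--Martin ball of radius $\kappa\sqrt N$, with $\kappa>0$ small. The enlarged event lies in $\{R\le b_2,\ |Y-j|\le C\sqrt N\}$, and so has probability at most $\frac12$. By the Gaussian isoperimetric inequality \cite{Bogachev}, its probability is then at least $e^{\kappa^2N/2}\Prob_x(A_j)$. Since $|Y|\le CN$, summing over $j$ gives $p_{b_1}(x)\le e^{-\kappa^2N/4}p_{b_2}(x)$.

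This cannot hold for all $x\in\mathcal E_M$, because $\int_{\mathcal E_M}p_{b_1}\ge\frac12$ for large $M$. So $\Prob_x(R\le b_2)>\frac12$ for some $x\in\mathcal E_M$. Contraction in the maximum norm gives $\Prob_x(R\le b_3)\geq\frac12$ for every $x\in\mathcal E_M$. This proves \eqref{eq:bridge}.

\subsection{Contiguity}
Divide \eqref{eq:girsanov} by $q$. The Vandermonde singularities cancel. Apart from the bridge factor and a constant, the logarithm of the quotient has the form $\sum_{i,j}\Lambda(x_i,x_j)+\sum_i\Lambda_1(x_i)$. Here $\Lambda$ is symmetric, and $\Lambda,\Lambda_1$ are independent of $N$ and analytic near the support. Expanding around $\rho_t$ and using \eqref{eq:bridge} gives
\[
p_{b_3}/q=\lambda_N\exp\big[N\ip{h',u}+O_M(1)\big]\quad\text{on }\mathcal E_M,\qquad u(x)=2\ip{\Lambda(x,\cdot),\rho_t},
\]
where $\lambda_N$ does not depend on $M$.

The function $u$ is constant. To see this, fix a large $M$. Since $\int_{\mathcal E_M}p_{b_3}\ge\frac12$, we have $\lambda_N\ge e^{-C_MN}$. If $u$ were not constant, $\ip{h',u}$ would have a nondegenerate Gaussian limit under $q$. It would exceed $C_M+1$ with probability bounded below, inside some $\mathcal E_{M'}$. The mass of $p_{b_3}$ would then diverge, which is impossible.

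Thus $p_{b_3}/q=\lambda_Ne^{O_M(1)}$ on $\mathcal E_M$. Integration shows that $\lambda_N$ is bounded away from zero and infinity. The law of $\theta(t)$ differs from $p_{b_3}$ by a mass $o(1)$, and $\mathcal E_M$ carries almost all the mass of both laws for large $M$. Mutual contiguity follows.

\end{document}
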